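# One-Sided Goodness-of-Fit Tests for Inhomogeneous Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When networks are compared with a reference model, the concern is often one-sided: are there more connections than the model predicts? Given $m$ samples of an inhomogeneous random graph on $n$ vertices with edge-probability matrix $P$, we test $P=Q$ against the alternative that $P\ge Q$ entrywise and $\|P-Q\|\ge\varepsilon$. Without the sign constraint, the Frobenius and operator norms are known to have the same sample complexity, $n/\varepsilon^2$. We show that the constraint separates them. The Frobenius rate is unchanged, while the operator norm rate drops to $n^{3/4}\sqrt{\log\log n}/\varepsilon^2$. If $m$ is $c$ times this rate, the worst-case minimax risk converges to $2\Phi(-4\sqrt{1+e^2}\,c^2)$. We also give bounds for individual reference matrices. For the usual low-rank models, they identify the coefficient of $1/\varepsilon^2$, up to logarithms, as the $2\to4$ norm of $Q$.

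## 1. Introduction

Many questions about network data come with a direction. Coordinated activity adds links to a social network, and a stimulus may be expected to strengthen connections between brain regions. The analyst then knows the sign of the departure from the reference model, but not its location or shape. How much is the sign worth?

For unrestricted alternatives, Dan and Bhattacharya [7] showed that goodness-of-fit testing for inhomogeneous Erdős-Rényi (IER) graphs needs order $n/\varepsilon^2$ samples in both the Frobenius and the operator norm. One quadratic statistic is optimal for both. Ghoshdastidar et al. [8] treated the two-sample problem, and Chhor and Carpentier [5] found the local rates in the entrywise $\ell_t$ norms, $1\le t\le2$.

One-sided alternatives have mostly been studied with a prescribed shape, such as a dense subgraph [2, 3] or an elevated submatrix [4]. The closest work is that of Chhor and Knight [6, 12], who obtained the detection rate, up to constants, for a planted rectangle of any dimensions. In Gaussian noise, Zheng and Wang [13] extended this to unknown collections of blocks. They also showed that a variational quantity of Abdalla, Paouris and Vershynin [1] gives the detection radius of an arbitrary set of directions up to constants. That quantity has not, to our knowledge, been evaluated for the present problem, and it does not determine the limiting risk.

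In this paper we assume no shape at all, and find the exact asymptotic minimax risk.

### 1.1. Problem Statement and Summary of Results

Let $P=((p_{ij}))$ and $Q=((q_{ij}))$ be symmetric matrices in $[0,1]^{n\times n}$ with zero diagonal. In a graph from $\mathrm{IER}(P)$, each pair $i<j$ is independently an edge with probability $p_{ij}$. We know $Q$, observe $m\ge1$ independent graphs from $\mathrm{IER}(P)$, and test $H_0:P=Q$ against
$$H_1^+:\quad p_{ij}\ge q_{ij}\ \text{ for all } i,j,\qquad \|P-Q\|\ge\varepsilon. \tag{1.1}$$
The norm is the operator norm unless stated otherwise. The risk of a test $\phi$ is
$$\mathcal R_m^+(Q,\phi)=\mathbb P_Q(\phi=1)+\sup_{P\in H_1^+}\mathbb P_P(\phi=0),$$
where an empty supremum is zero. The minimax risk is $\mathcal R_m^+(Q)=\inf_\phi\mathcal R_m^+(Q,\phi)$. Limits are taken as $n\to\infty$, and $m,\varepsilon,P,Q$ may depend on $n$. Our results are as follows.

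- The worst-case sample complexity is $n/\varepsilon^2$ in the Frobenius norm (Proposition 2.1) and $n^{3/4}\sqrt{\log\log n}/\varepsilon^2$ in the operator norm. For the latter we find the whole limiting risk curve, including when $m=1$ (Theorem 2.2).
- For a given $Q$, we prove upper and lower bounds whose leading terms match up to logarithms when $Q$ has bounded rank (Theorem 2.3).
- The optimal risk is attained by a sum of exponentials of the degrees, supplemented by scans whose level tends to zero (Theorems 3.1 and 3.2).

### 1.2. Organization

Section 2 states the minimax results, and Section 3 describes the optimal test. Section 4 lists open questions. The proofs are in the appendices.

## 2. Minimax Sample Complexities

We write $a_n\lesssim b_n$ for $a_n=O(b_n)$ and $a_n\ll b_n$ for $a_n=o(b_n)$. Throughout, $\Phi$ is the standard normal distribution function, and
$$L=\log\log n,\qquad \sigma^2=1+e^2 .$$

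In the Frobenius norm, a standard sparse prior shows that knowing the sign does not improve the rate of [7].

**Proposition 2.1.** *Let $Q_{1/2}$ have all off-diagonal entries equal to $\frac12$. For (1.1) under the Frobenius norm, $\mathcal R_m^+(Q_{1/2})\to1$ whenever $m\ll n/\varepsilon^2$.*

The operator norm behaves differently. The following is our main result.

**Theorem 2.2.** *Consider (1.1) under the operator norm, and suppose*
$$\frac{m\varepsilon^2}{n^{3/4}\sqrt{\log\log n}}\to c\in[0,\infty]. \tag{2.1}$$
*Then*
$$\lim_{n\to\infty}\ \sup_Q\mathcal R_m^+(Q)=\lim_{n\to\infty}\mathcal R_m^+(Q_{1/2})=2\,\Phi\!\left(-4\sqrt{1+e^2}\;c^2\right).$$

**Remark 2.1.** The least favorable alternative is very unbalanced. It has order $\sqrt n$ hubs, all slightly more attached to the same set of order $n^{3/4}/\sqrt L$ vertices. The degree of each hub rises by $\sqrt2$ standard deviations. Substituting these dimensions into the rectangle rates of [6, 12] gives the order of our lower bound. What is new is that no nonnegative matrix is harder to detect, and the exact risk.

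**Remark 2.2.** The upper bound holds for any prescribed pattern of signs. Complementing the pairs with a negative sign replaces $P-Q$ by its entrywise absolute value, which does not decrease the operator norm.

**Remark 2.3.** (Computation.) For $m=1$ and $Q=Q_{1/2}$, a planted clique of size $k$ satisfies (1.1) with $\varepsilon=(k-1)/2$. So, under the planted clique conjecture, there is no $\delta>0$ for which a polynomial-time test has vanishing risk whenever $m\varepsilon^2\ge n^{1-\delta}$. The two-sided worst-case problem of [7] has no such gap.

Next we consider a given, possibly sparse, reference matrix. Define
$$\|Q\|_{2\to4}=\max_{\|y\|_2=1}\|Qy\|_4,\qquad \|Q\|_{2,4}=\Big(\sum_i\Big(\sum_jq_{ij}^2\Big)^2\Big)^{1/4},\qquad d_{\max}=\max_i\sum_jq_{ij}.$$

**Theorem 2.3.** *There is an absolute constant $C$ such that the following hold under the operator norm.*

*(a) $\mathcal R_m^+(Q)\to0$ whenever*
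$$m\ge\Big(\frac{\|Q\|_{2,4}}{\varepsilon^2}+\frac{d_{\max}^{1/3}}{\varepsilon^{4/3}}+\frac1\varepsilon\Big)\log^Cn .$$

*(b) If all $q_{ij}\le\frac12$, then $\mathcal R_m^+(Q)\to1$ whenever $m\varepsilon^2\le\|Q\|_{2\to4}/\log^5n$. For $m=1$, this also holds whenever $\varepsilon^2\ll\sqrt{d_{\max}}+1$.*

*(c) If $Q$ agrees off the diagonal with a matrix of rank $r$, then $\|Q\|_{2\to4}\le\|Q\|_{2,4}\le2\sqrt r\,\|Q\|_{2\to4}$.*

**Remark 2.4.** Both norms are monotone in the entries, so (c) extends, up to constants, to matrices entrywise comparable to one of bounded rank. When all $q_{ij}\le\frac12$, this covers the Chung-Lu model, the $\beta$-model, and block models and random dot product graphs of bounded dimension. For a single graph from these models, the critical value of $\varepsilon^2$ is $\|Q\|_{2\to4}+\sqrt{d_{\max}}+1$, up to logarithms. The factor $n^{3/4}$ in Theorem 2.2 is the $2\to4$ norm of the all-ones matrix.

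## 3. Asymptotic Distribution and the Optimal Test

Let $\bar A$ be the average of the $m$ adjacency matrices, and put
$$X=2\sqrt m\,(\bar A-Q),\qquad \Theta=2\sqrt m\,(P-Q),\qquad d_i=\frac1{\sqrt n}\sum_jX_{ij},\qquad z_i=\frac1{\sqrt n}\sum_j\Theta_{ij}.$$

### 3.1. Asymptotic Properties

Our main statistic is
$$D=\frac1{\sqrt n}\sum_{i=1}^n\left(\frac{e^{\sqrt2\,d_i}}{\mathbb E_Q\,e^{\sqrt2\,d_i}}-1\right).$$
Sums of this kind are classical in the detection of sparse normal means [10]. The exponent $\sqrt2$ comes from the inequality
$$e^w-1+w\ \ge\ \tfrac14\sigma^2w^2\qquad(w\ge0), \tag{3.1}$$
which is an equality at $w=2$. Indeed, $(e^w-1+w)/w^2=2/w+\sum_{j\ge2}w^{j-2}/j!$ is convex on $(0,\infty)$, and its derivative vanishes at $2$.

**Theorem 3.1.** *Suppose $P\ge Q$ entrywise, $\max_iz_i\le3\sqrt{\log n}$, and $n^{-1/2}\sum_i(e^{\sqrt2z_i}-1)\to s<\infty$. Under $\mathbb P_P$, every subsequence has a further subsequence along which $D$ converges in distribution to $N(s,\varsigma^2)$ for some $\varsigma\in[0,\sigma]$. If also $\max_{i\ne j}|p_{ij}-\frac12|\to0$, then $D$ converges in distribution to $N(s,\sigma^2)$.*

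### 3.2. The Test

Let $k=\lceil n^{3/4}/\log n\rceil$ and
$$a_1=\lceil\sqrt n\,L\rceil,\quad \tau_1^2=L+4\log L,\qquad a_2=\lceil\sqrt n\log n\rceil,\quad\tau_2^2=3L .$$
For $r=1,2$, let $\mathcal U_r$ be the set of vectors $u\in(n^{-1}\mathbb Z_{\ge0})^n$ with at most $a_r$ nonzero coordinates, $\|u\|_2\le1$ and $\|u\|_\infty\le2n^{-1/8}$. For $u\in\mathcal U_r$, define
$$Y_j=\frac{e^{\tau_r(Xu)_j}}{\mathbb E_Q\,e^{\tau_r(Xu)_j}},\qquad F_{r,u}=\sum_{j:\,u_j=0}\min(Y_j,n^{1/8}),\qquad h_r=\frac{n^{3/4}e^{\tau_r^2}}{4\tau_r^2}.$$
The test $\phi^*$ rejects if any of the following occurs:

- (T1) $\max_id_i>2\sqrt{\log n}$.
- (T2) $\|X_{S\times S}\|>6n^{3/8}$ for some set $S$ of $2k$ vertices.
- (T3) $F_{r,u}-\mathbb E_QF_{r,u}>h_r$ for some $r\in\{1,2\}$ and $u\in\mathcal U_r$.
- (T4) $D>4c^2\sigma^2$.

The idea in (T3), scanning over rows and summing a nonlinear function over columns, is taken from the max truncated degree test of [6]. Here the rows carry arbitrary weights, and the function is chosen to give the sharp constant.

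**Theorem 3.2.** *If (2.1) holds with $0<c<\infty$, then $\limsup_n\sup_Q\mathcal R_m^+(Q,\phi^*)\le2\Phi(-4\sigma c^2)$.*

## 4. Conclusion and Future Work

Knowing the direction of a departure saves a factor $n^{1/4}/\sqrt{\log\log n}$ in sample size in the operator norm, and no more than a constant in the Frobenius norm. The result is information-theoretic: the test $\phi^*$ uses exhaustive search, and the error terms in its analysis vanish very slowly.

Two questions remain open. For $Q$ of high rank, the norms in Theorem 2.3 can be far apart, and we do not know whether $\|Q\|_{2\to4}$ is always the correct coefficient. We have also shown the term involving $d_{\max}$ to be necessary only for $m=1$.

## Appendix 1. Proof of Proposition 2.1

In all proofs, $n$ is sufficiently large. For a prior on $H_1^+$, let $\mathcal L$ be the likelihood ratio of the mixture with respect to $\mathbb P_Q$. Then $\mathcal R_m^+(Q)\ge\mathbb E_Q\min(\mathcal L,1)$, which tends to $1$ if $\mathbb E_Q\mathcal L^2\to1$. For independent draws $P,P'$ from the prior,
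$$\mathbb E_Q\mathcal L^2=\mathbb E\prod_{i<j}\Big(1+\frac{(p_{ij}-q_{ij})(p'_{ij}-q_{ij})}{q_{ij}(1-q_{ij})}\Big)^m, \tag{A.1}$$
where the product is over the pairs perturbed by both draws.

Take $Q=Q_{1/2}$ and raise $n$ uniformly chosen pairs by $\varepsilon/\sqrt{2n}=o(1)$, so that $\|P-Q\|_F=\varepsilon$. The number $U$ of pairs common to two draws is hypergeometric with mean at most $3$. By (A.1) and Hoeffding's comparison with the binomial,
$$\mathbb E_Q\mathcal L^2\le\mathbb Ee^{2m\varepsilon^2U/n}\le\exp\big(3(e^{2m\varepsilon^2/n}-1)\big)\to1.\qquad\square$$

## Appendix 2. Proof of Theorem 2.2

The risk is monotone in $\varepsilon$, so we may assume $0<c<\infty$. The upper bound is Theorem 3.2. It remains to bound the risk from below at $Q=Q_{1/2}$.

**The prior.** Fix $\alpha>8c^2$ and $\delta\in(0,1)$ with $(1-\delta)\alpha>8c^2$. Set
$$a=\alpha\sqrt n,\qquad\theta^2=(1-\delta)L/a,\qquad b=\sqrt{2n}/\theta .$$
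Independently place each vertex in $S$ with probability $a/n$, in $T$ with probability $b/n$, and otherwise in neither. Condition on $|S|/a$ and $|T|/b$ both being within $n^{-1/8}$ of $1$, an event of probability $1-o(1)$. Define $P$ by $\Theta=\theta(1_S1_T^\top+1_T1_S^\top)$. Then
$$4m\|P-Q\|^2=\theta^2|S||T|=(1+o(1))\sqrt{2\alpha(1-\delta)}\;n^{3/4}\sqrt L>4m\varepsilon^2,$$
so $P\in H_1^+$.

On $S$ we have $z_i\to\sqrt2$. On $T$ we have $z_j\to0$ and $\sum_{j\in T}\sqrt2z_j=(2+o(1))a$. Theorem 3.1 therefore applies with $s=\alpha\sigma^2$ along every sequence in the support of the prior. Hence $D$ has limit $N(\alpha\sigma^2,\sigma^2)$ under the mixture, and $N(0,\sigma^2)$ under $H_0$.

**The second moment.** Two draws perturb $U_1V_1+U_2V_2$ common pairs, where
$$U_1=|S\cap S'|,\quad V_1=|T\cap T'|,\quad U_2=|S\cap T'|,\quad V_2=|T\cap S'|.$$
The conditioning gives $\theta^2U_r\le\ell:=(1-\delta/2)L$. By (A.1),
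$$\mathbb E_Q\mathcal L^2\le(1+o(1))\,\mathbb E\exp\Big(\sum_{r=1,2}\min(\theta^2U_r,\ell)\,V_r\Big),$$
where the right side uses the unconditioned labels.

The four counts are multinomial, with total cell probability $\pi=(a+b)^2/n^2\to0$. They can be generated by giving each vertex a Poisson number of independent marks, with mean $-\log(1-\pi)$, and keeping only the first mark. Keeping all marks increases the counts and makes them independent Poisson variables. The integrand is increasing, so we may use these variables instead. Their means are $1+o(1)$ times $\alpha^2$, $2/\theta^2$, $\nu$ and $\nu$, where
$$\nu=ab/n=n^{1/4+o(1)},\qquad\theta^2\nu^2=2\alpha^2.$$
The expectation now has two independent factors.

Integrating out $V_1$, the first factor is
$$\mathbb E\exp\big((2+o(1))\,\theta^{-2}(e^{\min(\theta^2U_1,\ell)}-1)\big).$$
For fixed $U_1=j$, the exponent tends to $2j$. For all $j\ge1$ it is at most
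$$3je^{\min(\theta^2j,\ell)}\le3ej+\tfrac12j\log j,$$
because $\theta^2j>1$ forces $j\ge n^{1/3}$, while $e^\ell=o(\log n)$. Since $\sum_jC^jj^{j/2}/j!<\infty$ for every $C$, dominated convergence shows that this factor tends to $e^{\alpha^2(e^2-1)}$.

Integrating out $V_2$, the second factor is
$$\mathbb E\exp\big((1+o(1))\,\nu(e^{\min(\theta^2U_2,\ell)}-1)\big).$$
The event $U_2\le n^{1/3}$ contributes at most $\mathbb E\exp((1+o(1))\nu\theta^2U_2)\to e^{2\alpha^2}$. Its complement contributes at most $\exp(2\nu\log n-n^{1/3})\to0$. Therefore
$$\limsup\mathbb E_Q\mathcal L^2\le e^{\alpha^2\sigma^2}.$$

**The risk.** We use the $L^2$ argument behind small subgraph conditioning [11]. Let $f$ be the density of $N(\alpha\sigma^2,\sigma^2)$ with respect to $\gamma=N(0,\sigma^2)$, so that $\int f^2d\gamma=e^{\alpha^2\sigma^2}$. For bounded continuous $g$, expanding the square and using the two limit laws of $D$ gives
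$$\limsup\mathbb E_Q(\mathcal L-g(D))^2\le\int(f-g)^2d\gamma .$$
Letting $g\to f$ in $L^2(\gamma)$, we obtain
$$\mathbb E_Q\min(\mathcal L,1)\to\int\min(f,1)\,d\gamma=2\Phi(-\alpha\sigma/2).$$
Finally, let $\alpha\downarrow8c^2$. $\square$

## Appendix 3. Proof of Theorem 2.3

Write $M(S,T)=\sum_{i\in S,j\in T}M_{ij}$. A nonnegative vector $x$ with $\|x\|_p=1$ can be written as $\sum_jc_j1_{S_j}$, where $c_j\ge0$ and $S_j$ indexes its $j$ largest coordinates. If $x_{(j)}$ is the $j$th largest, summation by parts and Hölder's inequality give
$$\sum_jc_j|S_j|^{1/p}\le\sum_jx_{(j)}\,j^{1/p-1}\le(1+\log n)^{1-1/p}. \tag{A.2}$$

**Part (a).** Let $N=m\bar A$, $V=mQ$ and $\Delta=m(P-Q)$. The symbol $\lessapprox$ hides absolute powers of $\log n$. For weights $w_{ij}\ge0$ and $r\ge1$, consider the test that rejects when
$$\sum_{i<j}w_{ij}(N_{ij}-V_{ij})>\beta(w,r):=10\Big(r\log n\sum_{i<j}w_{ij}^2V_{ij}\Big)^{1/2}+10\,r\log n\,\max w_{ij}.$$
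By Bernstein's inequality, its level is at most $n^{-10r}$. Under $P$, the statistic has mean $\mu=\sum_{i<j}w_{ij}\Delta_{ij}$ and variance at most $\sum_{i<j}w_{ij}^2V_{ij}+\mu\max w_{ij}$. If $\mu>2\beta(w,r)$, its Type II error is thus $O(1/\log n)$.

Let $v_0=\max(1,\max V_{ij})$. Divide the pairs into a light class, where $V_{ij}\le v_0/n$, and $O(\log n)$ classes on each of which $v/2<V_{ij}\le v$ for some $v$. Restrict $V$ and $\Delta$ to one class, and denote their row sums by $g_i$ and $\delta_i$. On this class, use the following weights:

- the indicator of each row, with $r=1$;
- $\omega_i+\omega_j$, where $\omega_i=\sqrt{g_i}\,\mathbf 1\{g_i\ge1\}$, with $r=1$;
- $1_S(i)1_T(j)+1_S(j)1_T(i)$ for all $S,T$ with $1\le|S|\le|T|$, with $r=|T|$.

Reject if any of these tests rejects, in any class. The total level tends to zero. It suffices to show that if $\mu\le2\beta$ for all these tests, then in every class
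$$\|\Delta\|^2\lessapprox m\|Q\|_{2,4}+\sqrt{md_{\max}}+1. \tag{A.3}$$
Summing over the classes then gives $\|P-Q\|<\varepsilon$, when $C$ is large enough.

The row tests give $\delta_i\lessapprox\sqrt{g_i}+1$. In the light class $g_i\le v_0\le1+m\|Q\|_{2,4}$, so (A.3) follows from $\|\Delta\|\le\max_i\delta_i$.

In the other classes, the first two types of test give
$$\sum_{i:\,g_i\ge1}\delta_i^2\lessapprox\sum_i\omega_i\delta_i\lessapprox\|g\|_2.$$
Let $a=|S|\le b=|T|$ and $\rho=\Delta(S,T)/\sqrt{ab}$. The rectangle test, the row tests and the last display give, respectively,
$$\rho\lessapprox\sqrt{vb}+\sqrt{b/a},\qquad\rho\lessapprox\sqrt{a/b}\,\big(\sqrt{md_{\max}}+1\big),\qquad\rho\lessapprox\sqrt{\|g\|_2/b}+1 .$$
If $va\le1$, multiplying the first two bounds gives $\rho^2\lessapprox\sqrt{md_{\max}}+1$. If $\|g\|_2\le b$, the third gives $\rho\lessapprox1$. Otherwise, multiplying the first and third gives $\rho^2\lessapprox\sqrt{v\|g\|_2}\le\sqrt2\,m\|Q\|_{2,4}$, because $vg_i\le2\sum_jV_{ij}^2$. Applying (A.2) with $p=2$ to a Perron vector of $\Delta$ proves (A.3).

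**Part (b).** Let $\kappa$ be the maximum of $Q(I,J)/(|I|^{3/4}|J|^{1/2})$ over disjoint nonempty $I,J$. A random bipartition shows that dropping disjointness increases the maximum by a factor of at most $4$. By (A.2) with $p=4/3$ and $p=2$,
$$\|Q\|_{2\to4}\le4\kappa(1+\log n)^{3/4}.$$
Fix a maximizer $I,J$. By symmetry $|I|\le|J|$. Put
$$\bar q=\frac{Q(I,J)}{|I||J|},\qquad a=\sqrt{|I|},\qquad b=\sqrt{a|J|},$$
so that $\kappa=\bar qb$ and $1\le a\le b\le|J|$.

From $Q_{I\times J}$, delete the rows with sum above $16\bar q|J|$, the columns with sum above $16\bar q|I|$, and the entries above $16\bar qa$. There are at most $|I|/16$ such rows and $|J|/16$ such columns. By maximality, they carry at most $1/8$ and $1/4$ of the total mass. If a row has $t$ large entries with sum $w$, then $16\bar qat\le w\le\kappa\sqrt t$, so $w\le\bar q|J|/16$. The remaining matrix $R$ therefore retains at least half the mass.

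Independently put each $i\in I$ in $S$ with probability $a/|I|$, and each $j\in J$ in $T$ with probability $b/|J|$. Then $R(S,T)$ has mean $\mu\ge\bar qab/2$ and variance at most $16\bar q(b+2a)\mu\le96\mu^2$. By the Paley-Zygmund, Markov and Chernoff inequalities, the event
$$R(S,T)\ge\tfrac14\bar qab,\quad|S|\le a\log n,\quad|T|\le b\log n,\quad\max_jR(S,\{j\})\le16\bar qa\log n$$
has probability at least $1/400$. Condition on it, and raise $q_{ij}$ by $\eta R_{ij}$ for $i\in S$ and $j\in T$, where $\eta=(m\bar qa)^{-1/2}/\log n$. These increments are at most $\sqrt8/\log n$. Moreover,
$$m\|P-Q\|^2\ge\frac{m\eta^2R(S,T)^2}{|S||T|}\ge\frac{\kappa}{16\log^4n}\ge m\varepsilon^2 .$$

The product in (A.1) lies between $1$ and $\exp(\sum_{j\in T\cap T'}x_j)$, where $x_j=2m\eta^2R(S\cap S',\{j\})$. The last condition in the event ensures $x_j\le1$. We retain only this condition, at the cost of a factor $400^2$ in $\mathbb E_Q\mathcal L^2-1$. Averaging over $T,T'$ then gives at most
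$$\exp\Big(\frac{2b^2}{|J|^2}\sum_jx_j\Big)\le\exp\Big(\frac{64\,|S\cap S'|}{\log^2n}\Big).$$
Since $|S\cap S'|$ is binomial with mean $1$, we obtain $\mathbb E_Q\mathcal L^2\to1$.

Now let $m=1$ and $\varepsilon^2\ll\sqrt{d_{\max}}+1$. If $\varepsilon\to0$, raising a single pair by $\varepsilon$ suffices. Passing to subsequences, we may otherwise assume that $\varepsilon$ is bounded below, and choose $t$ with $\varepsilon^2\ll t\ll\sqrt{d_{\max}}$. In a row $i$ with sum $d_{\max}$, set $p_{ij}=1$ independently with probability $tq_{ij}/d_{\max}$. With probability $1-o(1)$, we have $\|P-Q\|^2\ge t/8\ge\varepsilon^2$. The mixture is a product measure whose $\chi^2$ divergence from $\mathbb P_Q$ is at most $e^{t^2/d_{\max}}-1\to0$.

**Part (c).** The first inequality is Cauchy-Schwarz. For a uniformly random vertex set $Z$, the block $M=Q_{Z\times Z^c}$ has rank at most $r$, and $\mathbb E\|M\|_{2,4}^4\ge\|Q\|_{2,4}^4/8$ by Jensen's inequality. Let $(y_l)$ be an orthonormal basis of its row space. With squares taken entrywise,
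$$\|M\|_{2,4}^2=\Big\|\sum_l(My_l)^2\Big\|_2\le\sum_l\|My_l\|_4^2\le r\|Q\|_{2\to4}^2.\qquad\square$$

## Appendix 4. Proof of Theorem 3.1

Fix a pair, and let $\Lambda_p(t)=\log\mathbb Ee^{tX_{ij}}$ when its edge probability is $p$. Then $\Lambda_p''=4\tilde p(1-\tilde p)\le1$, where $\tilde p$ is the exponentially tilted probability. Thus $X_{ij}-\Theta_{ij}$ is sub-Gaussian with variance proxy $1$, and
$$0\le\Lambda_p(2t)-2\Lambda_p(t)\le t^2. \tag{A.4}$$
For $t\ge0$ and $h=2t/\sqrt m$, we also have
$$\Lambda_{p_{ij}}(t)-\Lambda_{q_{ij}}(t)=m\int_{q_{ij}}^{p_{ij}}\frac{(e^h-1)\,dx}{1+x(e^h-1)}\in\big[e^{-2t}\,t\Theta_{ij},\ e^{2t}\,t\Theta_{ij}\big]. \tag{A.5}$$

Take $t=\sqrt{2/n}$, and put
$$\xi_{ij}=\frac{e^{tX_{ij}}}{\mathbb E_Pe^{tX_{ij}}}-1,\qquad Z_i=\prod_{j\ne i}(1+\xi_{ij}),\qquad\mu_i=\frac{\mathbb E_Pe^{\sqrt2d_i}}{\mathbb E_Qe^{\sqrt2d_i}} .$$
Then $D=n^{-1/2}\sum_i(\mu_iZ_i-1)$. By (A.5) and the bound on $z_i$, we have $\mu_i-1=(1+o(1))(e^{\sqrt2z_i}-1)$ uniformly in $i$. Hence $\mathbb E_PD\to s$ and $\sum_i(\mu_i-1)^2\le n^{1/2+o(1)}$.

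By (A.4), $\operatorname{Var}Z_i\le e^2-1$, and $\operatorname{Cov}(Z_i,Z_j)=\mathbb E\xi_{ij}^2\le e^{2/n}-1$ for $i\ne j$. Both bounds are asymptotic equalities if the $p_{ij}$ tend uniformly to $\frac12$. In particular, the covariance matrix of $(Z_i)$ has bounded operator norm, so
$$D=s+M+o_{\mathbb P}(1),\qquad M=\frac1{\sqrt n}\sum_i(Z_i-1).$$
Also $\operatorname{Var}M\le\sigma^2+o(1)$, with equality in the case just mentioned.

Reveal the pairs in a fixed order. The martingale increment of $M$ at $\{i,j\}$ is $n^{-1/2}\xi_{ij}H_{ij}$, where $H_{ij}$ is the sum of the previously revealed partial products of $Z_i$ and $Z_j$. Sub-Gaussianity gives $\mathbb E\xi_{ij}^4\lesssim n^{-2}$ and $\mathbb E(1+\xi_{ij})^r\le e^{r^2/n}$ for $r\ge1$. So all partial products have bounded moments of each order, and the fourth moments of the increments sum to $O(n^{-2})$.

The predictable variation is $\sum_{i<j}n^{-1}\mathbb E[\xi_{ij}^2]H_{ij}^2$, a sum with weights $O(n^{-2})$. For disjoint pairs $\{i,j\}$ and $\{i',j'\}$, the variables $H_{ij}$ and $H_{i'j'}$ share at most four of the $\xi$'s. Setting these to zero in $H_{ij}^2$ changes it by $O(n^{-1/2})$ in $L^2$ and makes it independent of $H_{i'j'}$. Thus $\operatorname{Cov}(H_{ij}^2,H_{i'j'}^2)=O(n^{-1/2})$. The remaining covariances are bounded and form a fraction $O(1/n)$ of all terms.

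The predictable variation therefore equals $\operatorname{Var}M+o_{\mathbb P}(1)$. The martingale central limit theorem [9, Corollary 3.1] now applies along any subsequence on which $\operatorname{Var}M$ converges. $\square$

## Appendix 5. Proof of Theorem 3.2

The main step is deterministic: a nonnegative matrix that escapes all four parts of the test has small operator norm.

**Lemma A.1.** *Fix $s>0$. Suppose the symmetric, entrywise nonnegative matrix $\Theta$ satisfies:*

- *(C1) $\max_iz_i\le3\sqrt{\log n}$.*
- *(C2) $\|\Theta_{S\times S}\|\le12n^{3/8}$ whenever $|S|\le2k$.*
- *(C3) $\sum_{j:\,u_j=0}(\Theta u)_j^2\,\mathbf 1\{(\Theta u)_j>\tau_r\}\le145n^{3/4}$ for $r=1,2$ and all $u\in\mathcal U_r$.*
- *(C4) $\sum_i(e^{\sqrt2z_i}-1)\le s\sqrt n$.*

*Then, uniformly over such matrices, $\|\Theta\|^2\le(1+o(1))\,\sigma^{-1}\sqrt{2s}\;n^{3/4}\sqrt L$.*

*Proof.* By (C4), $\|z\|_1\lesssim\sqrt n$, that is, $\sum_{i,j}\Theta_{ij}\lesssim n$.

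Let $\lambda=\|\Theta\|$, and let $x\ge0$ be a unit Perron vector. Its $j$th largest coordinate is at most $j^{-1/2}$. With $a_0=\lceil n^{1/4}\rceil$, write
$$x=x^{(0)}+x^{(1)}+x^{(2)}+x^{(3)}+v,$$
where the five pieces contain the coordinates with ranks in $[1,a_0]$, $(a_0,a_1]$, $(a_1,a_2]$, $(a_2,k]$ and $(k,n]$. Conditions (C2), (C4) and (C1) give, respectively,
$$(x-v)^\top\Theta(x-v)\le12n^{3/8},$$
$$v^\top\Theta(2x^{(3)}+v)\lesssim(ka_2)^{-1/2}\,n\le n^{3/8},$$
$$v^\top\Theta x^{(0)}\le3\,(a_0/k)^{1/2}\sqrt{n\log n}\lesssim n^{3/8}.$$
Consequently,
$$\lambda=2v^\top\Theta x^{(1)}+2v^\top\Theta x^{(2)}+O(n^{3/8}). \tag{A.6}$$

For $u\in\mathcal U_r$ with support $S$, put $y_i=n^{-1/2}\sum_{j\notin S}\Theta_{ij}\le z_i$ for $i\in S$. Splitting the coordinates of $\Theta u$ at $\tau_r$ and using (C3),
$$\sum_{j\notin S}(\Theta u)_j^2\le\tau_r\sqrt n\sum_{i\in S}u_iy_i+145n^{3/4}. \tag{A.7}$$

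Round $x^{(2)}$ down to a vector $u\in\mathcal U_2$. The error has Euclidean norm at most $n^{-1/2}$. Since $\sum_iu_iy_i\le a_1^{-1/2}\|z\|_1\lesssim n^{1/4}/\sqrt L$, the right side of (A.7) is $O(n^{3/4})$. As $v$ vanishes on $S$,
$$v^\top\Theta x^{(2)}\lesssim n^{3/8}+\lambda n^{-1/2}.$$

Next let $\beta=\max(\|x^{(1)}\|_2,\frac12)$, so that $2\beta\|v\|_2\le1$. Round $x^{(1)}/\beta$ down to a vector $u\in\mathcal U_1$, with support $S$. Each pair between $S$ and its complement contributes to the degrees of both endpoints, so $\sum_{j\notin S}z_j\ge\sum_{i\in S}y_i$. By (C4) and (3.1),
$$s\sqrt n\ \ge\ \sum_{i\in S}\big(e^{\sqrt2y_i}-1+\sqrt2y_i\big)\ \ge\ \tfrac12\sigma^2\|y\|_2^2 .$$
Using $\sum_iu_iy_i\le\|y\|_2$ in (A.7) gives
$$2v^\top\Theta x^{(1)}\le\big(\tau_1\sigma^{-1}\sqrt{2s}+145\big)^{1/2}n^{3/8}+\lambda n^{-1/2}.$$
Since $\tau_1=(1+o(1))\sqrt L\to\infty$, the lemma follows from (A.6). $\square$

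Now fix any sequence of reference matrices, and put $s_*=8c^2\sigma^2$.

**Type I error.** The probability of (T1) is at most $1/n$.

For a unit vector $x$, the variable $x^\top(X-\Theta)x$ is sub-Gaussian with variance proxy $2$. A $\frac14$-net argument gives, for every $P$,
$$\mathbb P_P\Big(\max_{|S|=2k}\|(X-\Theta)_{S\times S}\|>6n^{3/8}\Big)\le2(9n)^{2k}e^{-9n^{3/4}/4}\to0. \tag{A.8}$$
Taking $P=Q$ handles (T2).

The summands of $F_{r,u}$ are independent, because they involve disjoint sets of pairs. They lie in $[0,n^{1/8}]$, and by (A.4) their null variances are at most $e^{\tau_r^2}$. Bernstein's inequality gives
$$\mathbb P_Q(F_{r,u}-\mathbb E_QF_{r,u}>h_r)\le\exp\Big(-\frac{\sqrt n\,e^{\tau_r^2}}{48\tau_r^4}\Big).$$
For both values of $r$, we have $\sqrt n\,e^{\tau_r^2}/\tau_r^4\gg a_r\log n$, while $|\mathcal U_r|\le(n+1)^{2a_r}$. So (T3) also has vanishing probability.

By Theorem 3.1 with $P=Q$, the probability of (T4) is at most $\Phi(-s_*/(2\sigma))+o(1)$.

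**Type II error.** Fix $s\in(s_*/2,s_*)$ and any sequence $P\in H_1^+$. We have $\|\Theta\|^2\ge(4c+o(1))n^{3/4}\sqrt L$ and $\sigma^{-1}\sqrt{2s}<4c$. By Lemma A.1, one of (C1)–(C4) fails. Passing to subsequences, we may assume that the first condition to fail is always the same.

If it is (C1), then (T1) occurs with probability at least $1-n^{-1/2}$. If it is (C2), then (T2) occurs with probability $1-o(1)$, by (A.8).

Suppose it is (C3), for some $r$ and $u$. Write $\tau=\tau_r$ and $\theta_j=(\Theta u)_j$. By (C2), any $k$ of the numbers $\theta_j^2$ sum to at most $144n^{3/4}$. Hence all but the $k$ largest $\theta_j$ are at most $12\sqrt{\log n}$, and the set
$$J=\{j:u_j=0,\ \tau<\theta_j\le12\sqrt{\log n}\}$$
satisfies $\sum_{j\in J}\theta_j^2>n^{3/4}$. Uniformly for $j\in J$, the bound $\|u\|_\infty\le2n^{-1/8}$ together with (A.5) and (A.4) gives
$$\mathbb E_PY_j=(1+o(1))e^{\tau\theta_j},\qquad\mathbb E_PY_j^2\le e^{\tau^2}(\mathbb E_PY_j)^2=n^{o(1)}.$$
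Truncation at $n^{1/8}$ lowers the mean by at most $n^{-1/8}\mathbb E_PY_j^2=o(1)$. The null mean of the truncated variable is at most $1$. So passing from $Q$ to $P$ raises the mean of the $j$th summand by at least
$$\tfrac12e^{\tau\theta_j}\ge\tfrac12e^{\tau^2}\theta_j^2/\tau^2 ,$$
where we used that $e^{\tau\theta}/\theta^2$ is increasing for $\theta\ge\tau$. The other summands are increasing functions of the edges, so their means do not fall. Thus $\mathbb E_PF_{r,u}-\mathbb E_QF_{r,u}\ge2h_r$. Since $\operatorname{Var}_PF_{r,u}\le n^{5/4}\ll h_r^2$, the event (T3) occurs with probability $1-o(1)$.

Finally, suppose it is (C4). Choose $P'$ on the segment from $Q$ to $P$ for which (C4) holds with equality. It still satisfies (C1). As $D$ is an increasing function of the edges, Theorem 3.1 gives
$$\mathbb P_P(D\le s_*/2)\le\mathbb P_{P'}(D\le s_*/2)\le\Phi\Big(-\frac{s-s_*/2}{\sigma}\Big)+o(1).$$
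Letting $s\uparrow s_*$, the two errors sum to at most $2\Phi(-s_*/(2\sigma))+o(1)=2\Phi(-4\sigma c^2)+o(1)$. $\square$
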